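# Uniform inference and the limits of efficient data integration under prior probability shift

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under prior probability shift, two populations share the distribution of the covariates given the outcome. Huang, Qin and Huang (2024) showed that, for a fixed pair of populations, profile likelihood gives an asymptotically normal and efficient estimator of a regression parameter. This paper proves a finite-sample result that is uniform over the populations. It assumes a smooth, well-identified regression model of fixed dimension with subexponential scores, comparable sample sizes, and a bounded ratio between the two covariate densities.

Under these assumptions, a conditional likelihood estimator satisfies a Berry–Esseen bound of order $n^{-1/2}$, up to logarithms. The constants do not otherwise depend on the populations or the sample spaces. The estimator's information is within $O\{r_n\log^2(e/r_n)\}$ of the semiparametric bound, where $r_n$ is the target-population mean of $\min(1,k/n)$ and $k$ is the ratio of the conditional to the marginal outcome density in the source population. For bounded scores the gap is $O(r_n)$. In a stratified model with $r_n$ above a large multiple of $n^{-1/2}$, every estimator has a worst-case loss of at least this order. The profile likelihood estimator is not uniformly consistent under the same assumptions.

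**KEYWORDS:** Berry–Esseen bound; conditional likelihood; dataset shift; minimax risk; semiparametric efficiency.

## 1 INTRODUCTION

Studies often combine a random sample with a second sample selected through the outcome. A cohort may be supplemented by a disease registry whose coverage varies across hundreds of clinics. A pretrained classifier may be recalibrated on two labeled datasets with different frequencies of thousands of classes. Both are instances of prior probability shift. In both, the parameter of interest has low dimension, but the unknown distributions are complex relative to the sample size. A limit theorem that holds these distributions fixed may then be a poor guide.

Saerens et al. (2002) corrected for the shift by a plug-in rule, and Zhou et al. (2002) developed empirical likelihood for outcome-dependent samples. Huang et al. (2024) left both the covariate distribution and the shifted outcome distribution unspecified. Their main result, Theorems 3 and 4, states that the profile likelihood estimator is asymptotically normal and attains the semiparametric bound $\Sigma^{-1}$. This result is pointwise and has no error rate. It does not say over which populations the normal approximation is reliable, or when the bound can be attained.

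This paper addresses both questions for smooth models of fixed dimension, under the moment, balance and overlap conditions of Section 2.2. Theorem 1 gives a conditional likelihood estimator whose Wald intervals have coverage error of order $n^{-1/2}$, up to logarithms, uniformly over all such models. Theorem 2 bounds its distance from efficiency. The distance tends to zero for every fixed model, which recovers the limit law of Huang et al. (2024), and also along many sequences of increasingly complex models. Theorem 3 shows, in a stratified model, that no estimator can improve the order of this distance. It also shows that Theorem 1 is false for the profile likelihood estimator, so a change of estimator is necessary.

Conditioning on unordered observations goes back at least to Kalbfleisch (1978), and Liang and Qin (2000) introduced a pairwise version. For independent strata, the advantage of conditioning over profiling is classical (Neyman and Scott, 1948; Andersen, 1970; Breslow, 1981; Lindsay, 1983). In general there are no strata, and the conditional likelihood contains a matrix permanent that couples all observations.

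The closest results for such objects concern fixed models. Sei and Yano (2024) proved consistency of a related conditional estimator. Harchaoui et al. (2020) expanded permanent-weighted averages for a square-integrable kernel with a spectral gap. González-Sanz and Hundrieser (2023) proved limit theorems for matrix scaling, the analogue of profiling, when the log kernel is bounded. None of these kernel assumptions is imposed here. They are replaced by Lemma 1, which shows that under overlap two conditionally independent reassignments of the data differ only along short paths and cycles.

Section 2 presents the estimator and its properties, and Section 3 gives the lower bound. Sections 4 and 5 contain examples and limitations. All proofs are in the Supplementary Materials below.

## 2 UNIFORM ESTIMATION AND INFERENCE UNDER PRIOR PROBABILITY SHIFT

### 2.1 Conditional likelihood estimation

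Let $X$ and $Y$ take values in standard Borel spaces. Let $f_\theta(y\mid x)$ be a conditional density with respect to a $\sigma$-finite measure $\nu$, whose positivity set does not depend on $\theta$. The parameter space $\Theta\subset\mathbb R^d$ is compact and convex, and the true value is $\theta_0$.

Write $G$ for the source covariate distribution and $F$ for the target outcome distribution. Both are unknown. Define

$$
\bar f(y)=\int f_{\theta_0}(y\mid x)\,dG(x),\qquad k(x,y)=\frac{f_{\theta_0}(y\mid x)}{\bar f(y)},\qquad h(x)=\int k(x,y)\,dF(y),
$$

where $0<\bar f<\infty$ holds $F$-almost everywhere. The source and target laws are

$$
dP_1=f_{\theta_0}\,dG\,d\nu,\qquad dP_2=k\,dG\,dF. \tag{1}
$$

Their expectations are written $E_1$ and $E_2$. The function $h$ is the density of the target covariate distribution relative to $G$.

There are $n=n_1+n_2$ independent observations $(X_i,Y_i)$. Those with $i\le n_2$ come from $P_2$, and the other $n_1$ come from $P_1$. Conditioning on the target outcomes and on the unordered collection of all $n$ covariates eliminates both $G$ and $F$. Up to a constant, the conditional log-likelihood is

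$$
\ell_{\rm c}(\theta)=\sum_{i=1}^n\log f_\theta(Y_i\mid X_i)-\log\sum_{\sigma}\prod_{j=1}^{n_2}f_\theta(Y_j\mid X_{\sigma(j)}), \tag{2}
$$

where $\sigma$ ranges over injections from $\{1,\dots,n_2\}$ to $\{1,\dots,n\}$. Let $\widehat\theta\in\Theta$ be any estimator with

$$
\ell_{\rm c}(\widehat\theta)\ge\max_\Theta\ell_{\rm c}-1/n.
$$

### 2.2 Statistical inference and efficiency

Fix a constant $K\ge2$.

**Condition 1 (Balance).** $n_1,n_2\ge n/K$.

**Condition 2 (Identification).** The ball of radius $1/K$ about $\theta_0$ lies in $\Theta$, and $E_1\log(f_{\theta_0}/f_\theta)\ge|\theta-\theta_0|^2/K$ for all $\theta\in\Theta$.

**Condition 3 (Smoothness).** On the positivity set, $\log f_\theta(y\mid x)$ is three times continuously differentiable on $\Theta$. Its $j$th derivative has norm at most $L(x,y)^j$ for $j=1,2,3$, where $E_le^{L/K}\le K$ for $l=1,2$.

**Condition 4 (Overlap).** For each $\theta$ with $|\theta-\theta_0|\le1/K$,

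$$
\int \frac{f_\theta(y\mid x)}{\bar f(y)}\,dF(y)\le K\quad\text{for $G$-almost every }x.
$$

Condition 4 holds if $dF\le K\bar f\,d\nu$. This covers every outcome-dependent selection scheme that retains at least a fraction $1/K$ of the source population. Condition 4 also holds for arbitrary $F$ if $f_\theta/\bar f\le K$. The conditions impose no smoothness in $(x,y)$ and no bound on $k$.

Throughout, $c$ and $C$ denote positive constants that depend only on $K$ and $\Theta$ and may change from line to line. Put $\varepsilon_n=Cn^{-1/2}(\log n)^C$ and

$$
J_n=n^{-1}\operatorname{var}\{\nabla\ell_{\rm c}(\theta_0)\},\qquad \widehat J=-n^{-1}\nabla^2\ell_{\rm c}(\widehat\theta).
$$

Replace $\widehat J$ by the identity if it is not positive definite. Let $\Phi$ be the standard normal distribution function.

**Theorem 1 (Uniform normal approximation).** *Under Conditions 1–4, the eigenvalues of $J_n$ lie in $[c,C]$. For every $n\ge3$ and every nonzero $v\in\mathbb R^d$,*

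$$
\sup_z\left|P\left\{\frac{\sqrt n\,v^{\rm T}(\widehat\theta-\theta_0)}{(v^{\rm T}J_n^{-1}v)^{1/2}}\le z\right\}-\Phi(z)\right|\le\varepsilon_n .
$$

*The same bound holds with $\widehat J$ in place of $J_n$. In addition,*

$$
\left\|nE\{(\widehat\theta-\theta_0)(\widehat\theta-\theta_0)^{\rm T}\}-J_n^{-1}\right\|\le\varepsilon_n .
$$

The sample spaces, the model $f$, and the distributions $G$ and $F$ may all change with $n$.

To compare $J_n$ with the semiparametric bound, let $s=\nabla\log f_{\theta_0}$ and $\kappa=n_1/n$. Perturbing $G$ and $F$ produces the nuisance scores $a(X)$ in the source and $a(X)+b(Y)$ in the target, each centered. The efficient information $\Sigma$ is therefore given by

$$
v^{\rm T}\Sigma v=\inf_{a,b\ \rm bounded}\Big[\kappa\operatorname{var}_1\{v^{\rm T}s-a(X)\}+(1-\kappa)\operatorname{var}_2\{v^{\rm T}s-a(X)-b(Y)\}\Big]. \tag{3}
$$

This is the efficient information of Huang et al. (2024), evaluated at the actual sampling fraction. It is continuous in $\kappa\in(0,1)$. Define

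$$
r_n=E_2\min\{1,\ k(X,Y)/n\}.
$$

**Theorem 2 (Semiparametric efficiency with a rate).** *Under Conditions 1–4, $\Sigma-J_n$ is positive semidefinite and*

$$
\|\Sigma-J_n\|\le Cr_n\log^2(e/r_n).
$$

*If also $L\le K$, then $\|\Sigma-J_n\|\le Cr_n$.*

Theorems 1 and 2 and the Cramér–Wold device give the following.

**Corollary 1.** *Along any sequence of models that satisfy Conditions 1–4 with fixed $K$ and $\Theta$, and in which $k(X,Y)/n\to0$ in $P_2$-probability,*

$$
(n\Sigma)^{1/2}(\widehat\theta-\theta_0)\to N(0,I_d)\quad\text{in distribution.}
$$

The requirement on $k$ is automatic for a fixed model. If $E_2k$ stays bounded, then $r_n=O(1/n)$, and the bounds of Theorem 1 hold with $\Sigma$ in place of $J_n$, with constants depending also on $E_2k$.

## 3 OUTCOMES WITH MANY CATEGORIES

Consider a cohort and a case registry that cover $2M$ sites, with $n_1=n_2$. The covariate is $X=(S,U)$, where $S$ is the site and $U\in\{-1,1\}$ is an exposure. The outcome is $Y=(S,V)$, where $V\in\{0,1\}$ is disease status. Including the site in the outcome allows registry coverage to vary by site. The regression model is

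$$
P_\theta(V=1\mid X)=e^{\theta U}/4,\qquad \Theta=[-1,1].
$$

Let $\mathcal P_M$ consist of the triples $(\theta_0,G,F)$ such that:

- $|\theta_0|\le1/2$;
- the site is uniform under $G$;
- under $F$, $V=1$ and each site has probability between $1/(4M)$ and $3/(4M)$.

On $\mathcal P_M$, the derivatives of $\log f_\theta$ and the ratio $dF/(\bar f\,d\nu)$ are bounded, and Pinsker's inequality gives Condition 2. Thus Conditions 1–4 and $L\le K$ hold with an absolute constant $K$. Moreover, $2Me^{-2}\le k\le2Me^2$ holds $P_2$-almost surely, so $r_n$ has order $\min(1,M/n)$.

Define the worst-case relative excess risk of an estimator $\widetilde\theta$ by

$$
\mathcal E(\widetilde\theta)=\sup_{\mathcal P_M}\ n\Sigma\,E(\widetilde\theta-\theta_0)^2-1 .
$$

**Theorem 3 (Sharpness).** *In this model, the following statements hold with absolute positive constants.*

*(i) If $n\ge C_0^2$ and $M\ge C_0\sqrt n$, every estimator satisfies $\mathcal E(\widetilde\theta)\ge c\min(1,M/n)$.*

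*(ii) The conditional estimator satisfies $\mathcal E(\widehat\theta)\le C\min(1,M/n)+\varepsilon_n$.*

*(iii) Let $M=n$ and $\theta_0=1/2$, with $G$ uniform and $F$ uniform over sites. The profile likelihood estimator $\widehat\theta_{\rm pr}$ of Huang et al. (2024) satisfies $P(\widehat\theta_{\rm pr}\ge\theta_0+c)\to1$.*

For large $n$ and $M\ge n\varepsilon_n$, the minimax excess risk therefore has exact order $\min(1,M/n)$, and $\widehat\theta$ attains it. In particular, the semiparametric bound is attainable uniformly over $\mathcal P_M$ if and only if $M=o(n)$. Inference based on Theorem 1 remains valid for every $M$.

Part (iii) is an instance of the sparse-table bias studied by Breslow (1981). It does not contradict the fixed-model theorem of Huang et al. (2024).

## 4 EXAMPLES

**The simulation designs of Huang et al. (2024).** Their Scenario (I) is a Gaussian linear model with source outcome law $N(-1,1.25)$ and target outcome law $N(0,1)$. The outcome density ratio is bounded, and $L$ may be taken quadratic in $(x,y)$. Their Scenario (II) is a logistic model with Gaussian covariates. The ratio is again bounded, and $L$ may be taken linear in $|x|$. Both satisfy Conditions 2–4 on any compact convex neighborhood of $\theta_0$, provided it keeps the error variance positive in Scenario (I).

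**Adjusting a pretrained classifier.** Let $f_\theta(y\mid x)\propto\exp\{z_y(x)+\theta^{\rm T}\phi(x,y)\}$ over $M$ classes, with arbitrary known logits $z_y$ and bounded features $\phi$. Assume Conditions 1 and 2, and suppose that no class is more than $K$ times as frequent in the target as in the source. Then Theorem 1 holds with constants free of $M$, the logits and the input dimension. Since $k\le1/\bar f$, we have $r_n\le KM/n$. The estimator is thus efficient when $M=o(n)$, however rare some classes are.

**Regression with an offset.** Let $Y=\mu(X)+\theta^{\rm T}\phi(X)+\epsilon$, with independent standard normal error $\epsilon$, known $\mu$, and bounded $\phi$. Assume Conditions 1 and 2 and $dF\le K\bar f\,dy$. Then Theorem 1 holds without any moment condition on $\mu(X)$. For every $t>0$,

$$
r_n\le K\int\min(\bar f,1/n)\,dy\le K\{2t/n+P_1(|Y|>t)\}.
$$

The estimator is thus efficient whenever $Y=o_p(n)$ in the source population.

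## 5 DISCUSSION

Under Conditions 1–4, valid inference needs no restriction on the complexity of $G$ and $F$, whereas attaining the semiparametric bound does. The conditional likelihood gives the first guarantee throughout the class. In the model of Section 3, it also attains the bound whenever any estimator can do so uniformly.

The sum in (2), multiplied by $n_1!$, is the permanent of a nonnegative matrix with $n_1$ rows of ones. It can be approximated in randomized polynomial time (Jerrum et al., 2004). The proof of Theorem 1 allows the defining inequality for $\widehat\theta$ to fail with probability $O(n^{-10})$, and shows that a grid of mesh $n^{-2}$ suffices for large $n$. The estimator is therefore computable in randomized polynomial time for fixed $d$. This is not a practical algorithm, and no simulations are reported.

The results do not cover growing $d$ or unbounded covariate density ratios, and the logarithmic factors have not been optimized. I could not consult the supplement that contains the regularity conditions of Huang et al. (2024), so I do not claim that Conditions 1–4 are weaker than theirs. The improvement lies in the uniformity, the error rates and the matching lower bound.

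## SUPPLEMENTARY MATERIALS

### S1 Preliminaries

Write $\|\cdot\|_p$ for the $L^p$ norm. Three published inequalities are used.

First, let $\Psi$ be a function of independent variables $\xi_0,\dots,\xi_n$, and let $\Psi_i$ be a function of them that does not involve $\xi_i$. The $i$th difference of the Doob martingale has norm at most $2\|\Psi-\Psi_i\|_p$. The inequality of Burkholder (1973) therefore gives, for $p\ge2$,

$$
\|\Psi-E(\Psi\mid\xi_0)\|_p\le Cp\sqrt n\max_{i\ge1}\|\Psi-\Psi_i\|_p. \tag{4}
$$

Second, let $\mathcal B$ be $\Theta$ or a ball about $\theta_0$, and let $\varphi$ be a random continuously differentiable function on $\mathcal B$. Morrey's inequality with exponent $2d$, followed by Jensen's inequality, gives for $p\ge2d$

$$
\Big\|\sup_{\mathcal B}|\varphi-\varphi(\theta_0)|\Big\|_p\le C\operatorname{diam}(\mathcal B)\sup_{\theta\in\mathcal B}\|\nabla\varphi(\theta)\|_p. \tag{5}
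$$

Third, let $(W,W^*)$ be an exchangeable pair with $\Delta=W-W^*$ and $E(\Delta\mid W)=\lambda W$, where $0<\lambda<1$. Shao and Zhang (2019) proved that

$$
\sup_z|P(W\le z)-\Phi(z)|\le C\,E\Big|1-\frac{E(\Delta^2\mid W)}{2\lambda}\Big|+\frac C\lambda E\big|E(\Delta|\Delta|\mid W)\big|. \tag{6}
$$

*Nearby laws.* Put $\delta_\theta=\log(f_\theta/f_{\theta_0})$, so that $|\delta_\theta|\le L|\theta-\theta_0|$. For $|\theta-\theta_0|\le c$, define

$$
dP_{l,\theta}=e^{\delta_\theta}dP_l/E_le^{\delta_\theta},\qquad l=1,2.
$$

These are the laws (1) for the parameter $\theta$, the same $G$, and the outcome law proportional to $E_2(e^{\delta_\theta}\mid Y=y)\,dF(y)$. By Conditions 3 and 4, they satisfy the analogues of

$$
h\le K,\qquad E_le^{L/K}\le K\quad(l=1,2) \tag{7}
$$

with a larger $K$.

Jensen's inequality gives $dP_l/dP_{l,\theta}\le\exp\{-(\delta_\theta-E_{l,\theta}\delta_\theta)\}$. The second moment of this ratio under $P_{l,\theta}$ is thus at most $1+C|\theta-\theta_0|^2$. By the Cauchy–Schwarz inequality, any statistic $\xi$ satisfies

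$$
\|\xi\|_p\le C\|\xi\|_{2p,\theta}\qquad\text{if }p\ge\max(1,\,n|\theta-\theta_0|^2), \tag{8}
$$

where the right-hand norm is taken under the nearby laws.

Condition 3 permits differentiation of the identity $E_1(e^{\delta_\theta}\mid X)=1$ at $\theta_0$. This gives $E_1(s\mid X)=0$, and shows that $E_1ss^{\rm T}$ is the Hessian of the divergence in Condition 2. Its eigenvalues are therefore at least $2/K$.

### S2 Two assignments differ on small components

Shuffle the covariates uniformly at random, and call the resulting list $x_1,\dots,x_n$. Put $m=n_2$ and $T=(x_1,\dots,x_n;y_1,\dots,y_m)$, where the $y_j$ are the target outcomes. Call $i\le n$ a *column* and $j\le m$ a *row*.

The data determine a *configuration* $\omega=(\omega_1,\dots,\omega_n)$. The label $\omega_i$ is the row attached to $x_i$ if $x_i$ belongs to the target sample, and is its source outcome otherwise. Let $\sigma(j)$ be the column labeled $j$.

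Write $(n)_m=n!/(n-m)!$. With respect to $G^n\otimes F^m$ and counting measure, $(T,\sigma)$ has density $w(\sigma)/(n)_m$, where

$$
w(\sigma)=\prod_jk(x_{\sigma(j)},y_j).
$$

Put $Z=\sum_\sigma w(\sigma)$. Given $(T,\sigma)$, the source outcomes are independent with densities $f_{\theta_0}(\cdot\mid x_i)$. The density of $\omega$ given $T$ is thus a product over columns, restricted to configurations that use each row once.

A *replica* is a conditionally independent draw from this law. The observed configuration is itself a replica.

For two replicas $\omega,\omega'$, draw an edge $\sigma(j)\to\sigma'(j)$ for each row $j$. The columns split into *components*, which are directed paths or cycles, including isolated points and loops. Let $\Lambda(\omega,\omega')$ be the number of columns in the largest component.

**Lemma 1.** *Under Condition 1 and $h\le K$, $P(\Lambda>r)\le Cne^{-cr}$ for all integers $r\ge1$. Hence $\|\Lambda\|_p\le Cp$ for $p\ge\max(2,\log n)$.*

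*Proof.* The plan is to add artificial rows. Doing so can only slightly reduce the probability of a given component made of original rows. By symmetry, however, a long component of the enlarged system rarely avoids the added rows.

We may assume $n_1\ge2$ and $r\le n$. Adjoin a point $*$ to the outcome space, and set

$$
F^+=F+\delta_*,\qquad k^+(x,y)=k(x,y)/K,\qquad k^+(x,*)=1-h(x)/K,
$$

where $\delta_*$ is a unit mass. Then $k^+\ge0$ and $\int k^+(x,y)\,dF^+(y)=1$.

Let $q=\lfloor n_1/2\rfloor$. For $0\le t\le q$, system $t$ has the $m$ original rows and $t$ new rows, the latter with kernel $k^+$ and base measure $F^+$. Define $w$ and $Z_t=\sum_\sigma w(\sigma)$ as before. In system $t$, the row and column values and two replica injections have joint probability density

$$
\frac{w(\sigma)w(\sigma')}{(n)_{m+t}\,Z_t}.
$$

Fix a possible component $\pi$ that uses only original rows. It is specified by its row set $R$, its column set $A$, and the values of $\sigma$ and $\sigma'$ on $R$. Put $e_\pi=|A|-|R|\in\{0,1\}$. The component occurs exactly when both injections take these values on $R$ and send all other rows outside $A$. Its probability in system $t$ is

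$$
p_t(\pi)=\frac1{(n)_{m+t}}\int w_\pi\frac{(Z_t^-)^2}{Z_t},\qquad w_\pi=\prod_{j\in R}k(x_{\sigma(j)},y_j)\,k(x_{\sigma'(j)},y_j).
$$

Here $Z_t^-$ is $Z_t$ with rows $R$ and columns $A$ deleted, and the integral is over all row and column values. Where $w_\pi>0$, $Z_t=0$ implies $Z_t^-=0$, and we read $0/0$ as $0$.

Integrating out the value of the last new row counts the unused columns:

$$
\int Z_{t+1}\,dF^+=(n_1-t)Z_t,\qquad \int Z^-_{t+1}\,dF^+=(n_1-t-e_\pi)Z_t^- .
$$

The Cauchy–Schwarz inequality gives

$$
\int\frac{(Z_{t+1}^-)^2}{Z_{t+1}}\,dF^+\ge\frac{(n_1-t-e_\pi)^2}{n_1-t}\,\frac{(Z_t^-)^2}{Z_t}.
$$

Since $(n)_{m+t+1}=(n_1-t)(n)_{m+t}$, it follows that

$$
p_{t+1}(\pi)\ge\Big(\frac{n_1-t-1}{n_1-t}\Big)^2p_t(\pi).
$$

The product of these factors telescopes, so

$$
p_0(\pi)\le4p_q(\pi). \tag{9}
$$

In system $q$, call a row *real* if its value is not $*$. The number $N$ of real new rows is binomial with parameters $q$ and $1/K$. Given the set of real rows, the joint density is invariant under relabeling them, because their kernels differ only by constant factors. After a uniform relabeling, a component with at least $r$ rows, all real, uses only original rows with probability at most $\{m/(m+N)\}^r$.

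There are at most $n$ components, and a component with more than $r$ columns has at least $r$ rows. Summing (9) over all $\pi$ with at least $r$ rows gives

$$
P(\Lambda>r)\le4nE\Big(\frac m{m+N}\Big)^r\le4n\Big\{e^{-q/(8K)}+\Big(1+\frac q{2Km}\Big)^{-r}\Big\}\le Cne^{-cr}.
$$

The middle step uses the Chernoff bound for $P\{N<q/(2K)\}$. ∎

### S3 Concentration of the conditional information

Exchanging $\omega_i$ and $\omega_i'$ for all $i$ in one component gives another valid pair, with the same components and the same conditional density. This switching device is standard for random matchings; see Heilmann and Lieb (1972) and van den Berg (1999).

Let $\tau_i$ exchange the component whose least column is $i$, and do nothing if there is no such component. The $\tau_i$ are commuting involutions that preserve the law of the pair given $T$. Their product interchanges $\omega$ and $\omega'$.

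Let $g$ be a real function with $|g|\le L$. Write $g_i(\omega)$ for its value at $x_i$ and the outcome that $\omega$ attaches to $x_i$. Define

$$
g_+(\omega)=\sum_ig_i(\omega),\qquad \Delta_A=\sum_{i\in A}\{g_i(\omega)-g_i(\omega')\},\qquad \Gamma(\omega,\omega')=\tfrac12\sum_A\Delta_A^2,
$$

where $A$ ranges over components.

Exchanging $A$ reverses the sign of $\Delta_A$ and preserves $g_+(\omega)+g_+(\omega')$. The average of $\{g_+(\omega)-g_+(\omega')\}^2/2$ over all exchanges is $\Gamma$. Hence the conditional variance and third cumulant are

$$
\operatorname{var}(g_+\mid T)=E(\Gamma\mid T),\qquad \operatorname{cum}_3(g_+\mid T)=\operatorname{cov}\{\Gamma,\ g_+(\omega)+g_+(\omega')\mid T\}. \tag{10}
$$

**Lemma 2.** *Under Condition 1 and (7), $\|\Gamma-E\Gamma\|_p\le Cp^7\sqrt n$ for $p\ge\max(2,\log n)$.*

*Proof.* Suppose that a configuration $\widetilde\omega$ differs from $\omega'$ on at most $b$ columns. The components of $(\omega,\omega')$ that meet these columns cover at most $b\Lambda(\omega,\omega')$ columns. Their union contains both ends of every altered edge, so it is also a union of components of $(\omega,\widetilde\omega)$. Nothing changes outside it. Therefore

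$$
|\Gamma(\omega,\omega')-\Gamma(\omega,\widetilde\omega)|\le2\{b\,\Lambda(\omega,\omega')\,B\}^2, \tag{11}
$$

where $B$ bounds all $|g_i|$ in the three configurations.

In both uses below, $b$ is at most the largest component of a pair of replicas, and $B$ is a maximum of at most $3n$ subexponential variables. By Lemma 1 and Hölder's inequality, the right side of (11) then has $L^p$ norm at most $Cp^6$.

Put $\Psi=E\{\Gamma(\omega,\omega')\mid T,\omega\}$.

*Step 1: fluctuation due to the replica.* This step compares opposite corners of a cube, as in Enflo (1969). Take a third replica $\omega''$ and independent fair bits $\epsilon_1,\dots,\epsilon_n$. Apply to $(\omega',\omega'')$ the maps $\tau_i$ with $\epsilon_i=1$, and call the result $(\omega^\epsilon,\omega^{1-\epsilon})$. Given $(T,\omega)$, this pair has the law of $(\omega',\omega'')$. With $E_\epsilon$ denoting the average over the bits,

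$$
\|\Gamma-\Psi\|_p\le\|\Gamma(\omega,\omega^\epsilon)-\Gamma(\omega,\omega^{1-\epsilon})\|_p\le2\|\Gamma(\omega,\omega^\epsilon)-E_\epsilon\Gamma(\omega,\omega^\epsilon)\|_p.
$$

Changing one bit alters $\omega^\epsilon$ on at most one component of $(\omega',\omega'')$. By (4) and (11), the last norm is at most $Cp^7\sqrt n$.

*Step 2: fluctuation due to the data.* The variable $\Psi$ does not depend on the shuffle, so it is a function of the $n$ independent observations. Fix a column $i$, and let $\Psi_{(i)}$ be the same function computed without the observation in that column.

Draw replicas $\omega'$ and $\omega''$. Then draw $\omega$ from its conditional law given $T$ and $\omega_i=\omega''_i$. The pair $(\omega,\omega')$ is still a pair of replicas. Given $(T,\omega)$, the restriction of $\omega''$ to the other columns is a replica for the reduced data. Column $i$ forms a component of $(\omega,\omega'')$ that contributes zero. Hence

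$$
\Psi_{(i)}=E\{\Gamma(\omega,\omega'')\mid T,\omega\}.
$$

Let $\widetilde\omega$ equal $\omega''$ on the component of $(\omega',\omega'')$ containing $i$, and $\omega'$ elsewhere. It is the second member of the pair after all other components are exchanged. Its law given $T$ is thus that of $\omega''$, and $\widetilde\omega_i=\omega_i''$. Consequently $(T,\omega,\widetilde\omega)$ and $(T,\omega,\omega'')$ have the same law. By Jensen's inequality and (11),

$$
\|\Psi-\Psi_{(i)}\|_p\le\|\Gamma(\omega,\omega')-\Gamma(\omega,\widetilde\omega)\|_p\le Cp^6.
$$

Column $i$ holds a uniformly chosen observation. By exchangeability within each sample and Condition 1, the same bound holds, up to a factor $K$, for deleting any specified observation. Now (4) gives $\|\Psi-E\Psi\|_p\le Cp^7\sqrt n$. ∎

### S4 Proof of Theorem 1

*Step 1: derivatives.* Fix $\theta$ with $|\theta-\theta_0|\le c$ and a unit vector $u$. Put

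$$
D(t)=\sum_{i=1}^n\log(f_{\theta+tu}/f_\theta)(Y_i\mid X_i).
$$

The source outcome densities integrate to one, so

$$
\ell_{\rm c}(\theta+tu)-\ell_{\rm c}(\theta)=D(t)-\log E_\theta(e^{D(t)}\mid T).
$$

Let $D_j$ be the $j$th derivative of $D$ at zero. Differentiation, justified by (7), gives

$$
\begin{aligned}
\partial_u\ell_{\rm c}(\theta)&=D_1-E_\theta(D_1\mid T),\\
\partial_u^2\ell_{\rm c}(\theta)&=D_2-E_\theta(D_2\mid T)-\operatorname{var}_\theta(D_1\mid T),\\
\partial_u^3\ell_{\rm c}(\theta)&=D_3-E_\theta(D_3\mid T)-3\operatorname{cov}_\theta(D_1,D_2\mid T)-\operatorname{cum}_{3,\theta}(D_1\mid T).
\end{aligned}
$$

At $\theta_0$ we have $nu^{\rm T}J_nu=E\operatorname{var}(D_1\mid T)$. This is at most $\operatorname{var}D_1\le Cn$. It is at least $E\operatorname{var}(D_1\mid T,\sigma)=n_1E_1(u^{\rm T}s)^2\ge cn$. The eigenvalue bounds follow. The other assertions are trivial for bounded $n$, so assume from now on that $n$ is large.

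Each $D_j$ is a sum of independent terms, so (4) gives $\|D_j-E_\theta D_j\|_{p,\theta}\le Cp^4\sqrt n$. Apply (10) and Lemma 2 under the nearby laws, with $g=u^{\rm T}\nabla\log f_\theta$. Bound the conditional covariances by the Cauchy–Schwarz inequality. By polarization, for $p\ge\log n$,

$$
\|\nabla\ell_{\rm c}(\theta_0)\|_p+\|\nabla^2\ell_{\rm c}(\theta_0)+nJ_n\|_p\le Cp^C\sqrt n,\qquad \|\nabla^3\ell_{\rm c}(\theta)\|_{p,\theta}\le Cp^Cn. \tag{12}
$$

*Step 2: the score is nearly normal.* Take $g=u^{\rm T}s$, and put

$$
\varsigma^2=E\Gamma=nu^{\rm T}J_nu,\qquad W=\{g_+(\omega)-E(g_+\mid T)\}/\varsigma=\partial_u\ell_{\rm c}(\theta_0)/\varsigma.
$$

Choose $I$ uniformly from $\{1,\dots,n\}$. Let $W^*$ be the value of $W$ at the first member of $\tau_I(\omega,\omega')$. The pair $(W,W^*)$ is exchangeable, and

$$
E(W-W^*\mid T,\omega)=\frac1{n\varsigma}E\Big(\sum_A\Delta_A\Bigm|T,\omega\Big)=\frac Wn .
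$$

By (6), the Kolmogorov distance of $W$ from the standard normal law is at most

$$
C\varsigma^{-2}\Big(E|\Gamma-E\Gamma|+E\Big|\sum_A\Delta_A|\Delta_A|\Big|\Big).
$$

Lemma 2 bounds the first expectation. The signs of the $\Delta_A$ can be reversed independently, so the second is at most $(E\sum_A\Delta_A^4)^{1/2}\le C\sqrt n(\log n)^4$, by Lemma 1 and (7). Thus

$$
\sup_z|P(W\le z)-\Phi(z)|\le Cn^{-1/2}(\log n)^7. \tag{13}
$$

*Step 3: localization.* Let $R_l(\theta)$ be the sum of $\delta_\theta$ over sample $l$, and put $\Xi_l=\sup_\Theta|\nabla R_l-E\nabla R_l|$. By (4) and (5), the variable $\Xi=\Xi_1+\Xi_2+E(\Xi_2\mid T)$ satisfies $\|\Xi\|_p\le Cp^C\sqrt n$ for $p\ge\log n$. Jensen's inequality and Condition 2 give, simultaneously for all $\theta\in\Theta$,

$$
\begin{aligned}
\ell_{\rm c}(\theta)-\ell_{\rm c}(\theta_0)&=R_1+R_2-\log E(e^{R_2}\mid T)\\
&\le R_1+R_2-E(R_2\mid T)\\
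&\le-n_1|\theta-\theta_0|^2/K+\Xi|\theta-\theta_0|.
\end{aligned}
$$

Use $P(|\xi|>e\|\xi\|_p)\le e^{-p}$ with $p=10\log n$. Let $\mathcal B$ be the ball about $\theta_0$ of radius $\varrho=n^{-1/2}(\log n)^{C_1}$, with $C_1$ large. With probability at least $1-n^{-10}$, every $\theta$ with $\ell_{\rm c}(\theta)\ge\ell_{\rm c}(\theta_0)-1$ lies in the interior of $\mathcal B$.

*Step 4: expansion.* Take $p=n\varrho^2$. By (8) and (12), $\|\nabla^3\ell_{\rm c}(\theta)\|_p\le Cp^Cn$ for every $\theta\in\mathcal B$, now under the true law. Apply (5) to the Hessian and use (12) again. With probability at least $1-Cn^{-10}$,

$$
\sup_{\theta\in\mathcal B}\|n^{-1}\nabla^2\ell_{\rm c}(\theta)+J_n\|\le\varepsilon_n .
$$

On these events, $\ell_{\rm c}$ is strongly concave on $\mathcal B$, and its global maximizer $\theta^*$ is an interior point of $\mathcal B$. The definition of $\widehat\theta$ gives $|\widehat\theta-\theta^*|\le C/n$. Expanding $\nabla\ell_{\rm c}(\theta^*)=0$ about $\theta_0$, and enlarging the constants in $\varepsilon_n$, gives

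$$
\big|\sqrt n(\widehat\theta-\theta_0)-J_n^{-1}n^{-1/2}\nabla\ell_{\rm c}(\theta_0)\big|\le\varepsilon_n,\qquad\|\widehat J-J_n\|\le\varepsilon_n. \tag{14}
$$

Both normal approximations follow from (13), with $u$ proportional to $J_n^{-1}v$, together with (14) and $|\widehat\theta-\theta_0|\le\varrho$. The second moment bound also follows from (14). The exceptional event contributes negligibly to it, because $\Theta$ is bounded and (12) bounds the fourth moment of the score. ∎

### S5 Proof of Theorem 2

Fix a unit vector $v$, and write $s$ for $v^{\rm T}s$. Put $\rho=n_2/n_1$ and $\beta=\rho h/(1+\rho h)$, so that $\beta\le1-c$. For $2\le p\le\infty$ with $s\in L^p(P_2)$, the map

$$
a\mapsto\beta\,E_2\{s-E_2(s-a\mid Y)\mid X\}
$$

is a contraction on the functions of $X$ in $L^p(P_2)$. Let $a$ be its fixed point, with $a=0$ where $h=0$. Put $b=E_2(s-a\mid Y)$ and $\psi=s-a-b$. Then

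$$
E_2(\psi\mid Y)=0,\qquad a=\rho h\,E_2(\psi\mid X),\qquad\|\psi\|_{L^p(P_2)}\le C\|s\|_{L^p(P_2)}. \tag{15}
$$

In particular, $a\in L^2(G)$ and $E_1a=0$. The two identities in (15) are the normal equations for (3), and $a$ and $b$ are $L^2$ limits of their truncations. Thus $nv^{\rm T}\Sigma v$ is the variance of

$$
\sum_{i>n_2}s(X_i,Y_i)+R,\qquad\text{where}\quad R=\sum_{j\le n_2}\psi(X_j,Y_j)-\sum_{i>n_2}a(X_i).
$$

This sum differs from $\sum_{i\le n}s(X_i,Y_i)$ by a function of $T$. Its first term has mean zero given $T$. The variance decomposition therefore gives

$$
nv^{\rm T}(\Sigma-J_n)v=E\{E(R\mid T)^2\}\ge0. \tag{16}
$$

We approximate $R$ by a pairwise statistic, in the spirit of Liang and Qin (2000). Define

$$
\gamma(x,x',y)=\psi(x',y)-\psi(x,y),\qquad\chi(x,x',y)=1\{k(x,y)\le n,\ k(x',y)\le n\},
$$

$$
\mathcal U=\frac1{n_1}\sum_{i>n_2}\sum_{j\le n_2}k(X_i,Y_j)\,(\gamma\chi)(X_i,X_j,Y_j).
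$$

After multiplication by the density factor $k(X_j,Y_j)$, each summand is antisymmetric in $(X_i,X_j)$. Hence $E(\mathcal U\mid T)=0$, and (16) is at most $E(R-\mathcal U)^2$.

Let $Q$ be the law of $(x,x',y)$ with density $k(x,y)k(x',y)$ relative to $G\otimes G\otimes F$. The Hájek projection of $\mathcal U$ is

$$
\sum_{j\le n_2}E_Q(\gamma\chi\mid x'=X_j,\ y=Y_j)+\sum_{i>n_2}\rho h(X_i)E_Q(\gamma\chi\mid x=X_i).
$$

By (15), replacing $\chi$ by one turns this expression into $R$. The degenerate part of $\mathcal U$ has variance at most $\rho E_Q\{k(x,y)\gamma^2\chi\}$. Using $h\le K$ and the symmetry of $Q$,

$$
\begin{aligned}
E(R-\mathcal U)^2&\le CnE_Q\{\gamma^2(1-\chi)\}+\rho E_Q\{k(x,y)\gamma^2\chi\}\\
&\le CnE_Q\big[\gamma^2\min\{1,k(x,y)/n\}\big].
\end{aligned}
$$

If $L\le K$, then $\gamma$ is bounded by (15), and the last expectation is at most $Cr_n$. In general, Hölder's inequality, (15) and Condition 3 bound it by $Cp^2r_n^{1-1/p}$ for every $p\ge1$. Take $p=\log(e/r_n)$. ∎

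### S6 Proof of Theorem 3

Part (ii) follows from Theorems 1 and 2.

*Part (i).* The proof strengthens the van Trees inequality (Gill and Levit, 1995) by subtracting terms that are orthogonal to every estimation error.

Label the sites $(b,e)$, with $b\le M$ and $e=\pm1$. For $\eta\in[-1/2,1/2]^M$, give site $(b,e)$ the target probability $w/(2M)$, where $w=1+e\eta_b$. Within that site, let $G(U=u\mid S)\propto\exp(\alpha u)$, where $\alpha=\alpha(\theta,w)$ is the smooth solution of

$$
\tanh\alpha+w\tanh(\alpha+\theta)=0. \tag{17}
$$

The target exposure law is then proportional to $\exp\{(\alpha+\theta)u\}$. By (17), the pooled mean of $U$ in each site is zero.

Write $\dot\alpha=\partial_\theta\alpha$. With $\eta$ fixed, the scores for $\theta$ in the source and the target are

$$
s+\dot\alpha(U-\tanh\alpha)\qquad\text{and}\qquad(1+\dot\alpha)\{U-\tanh(\alpha+\theta)\}. \tag{18}
$$

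They have the form of the residuals in (3). They are orthogonal to all nuisance scores, because varying $\theta$ changes neither $F$ nor the pooled covariate law. So they are the efficient scores, and the Fisher information is $n\Sigma$. Here $\Sigma=M^{-1}\sum_b\zeta(\theta,\eta_b)$ for a fixed smooth positive function $\zeta$.

Let $\eta_0,\eta_1,\dots,\eta_M$ be independent with density $2\cos^2(\pi t)$ on $[-1/2,1/2]$, and put $\theta=n^{-1/4}\eta_0$. Expectations now include this prior. Let $\lambda_0$ and $\lambda_b$ be the derivatives of the joint log density of parameters and data with respect to $\theta$ and $\eta_b$. Then

$$
E\lambda_0^2\le nE\Sigma+C\sqrt n,\qquad\operatorname{var}\Sigma\le C(n^{-1/2}+M^{-1}). \tag{19}
$$

Let $H_b$ be the sum of $e_iU_i$ over the observations in the two sites of pair $b$, where $e_i$ is the sign of the site. Put $N=n/M$. By (17), $E(H_b\mid\theta,\eta)=0$. Given the parameters, both $H_b$ and the likelihood score for $\eta_b$ are mean-zero sums of independent bounded terms, each nonzero with probability at most $1/M$. Their second moments are at most $CN$, and their fourth moments are at most $C(N^2+N)$. The prior has finite Fisher information, so

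$$
E(H_b^2\lambda_b^2)\le C(N^2+N).
$$

At $\theta=0$ we have $\alpha=0$ and $\dot\alpha=-w/(1+w)$. The $w$-derivative of either score in (18) is therefore $-U/(1+w)^2+O(|\theta|)$. Each term of $H_b$ has mean $O(|\theta|/M)$. Summing covariances over the independent observations gives $E(H_b\,\partial_{\eta_b}\lambda_0)\le-cN$ for large $n$.

The prior density vanishes at its endpoints, and $\lambda_b$ does not depend on $\eta_{b'}$ for $b'\ne b$. Integration by parts gives, for any estimator $\widetilde\theta$ and distinct $b,b'\ge1$,

$$
E\{(\widetilde\theta-\theta)\lambda_0\}=1,\qquad E\{(\widetilde\theta-\theta)H_b\lambda_b\}=0,
$$

$$
E(\lambda_0H_b\lambda_b)\ge cN,\qquad E(H_b\lambda_bH_{b'}\lambda_{b'})=0.
$$

By the Cauchy–Schwarz inequality,

$$
\frac1{E(\widetilde\theta-\theta)^2}\le\min_tE\Big(\lambda_0-t\sum_{b=1}^MH_b\lambda_b\Big)^2\le nE\Sigma+C\sqrt n-c\min(M,n).
$$

On the other hand, the definition of $\mathcal E$ gives

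$$
nE(\widetilde\theta-\theta)^2\le\{1+\mathcal E(\widetilde\theta)\}E(1/\Sigma).
$$

Since $\Sigma$ is bounded above and below, (19) implies $E(1/\Sigma)\,E\Sigma\le1+Cn^{-1/2}$. Combining these bounds,

$$
\mathcal E(\widetilde\theta)\ge c\min(1,M/n)-Cn^{-1/2}.
$$

The assumptions give $\min(1,M/n)\ge C_0n^{-1/2}$, so (i) follows for large $C_0$.

*Part (iii).* In a given site, let $N_1$ and $N_2$ be the two sample sizes. Let $N_+$ be the total number of observations with $U=1$, and let $\xi$ be the number of target observations among them. Put $\phi=e^{2\theta}$ and

$$
q(x)=x(N_1-N_++x)-\phi(N_2-x)(N_+-x).
$$

The function $q$ is increasing on the interval $[\max(0,N_+-N_1),\ \min(N_2,N_+)]$ and has a unique root $\widetilde\mu$ there.

Profiling over $G$ fits two binomial distributions with odds ratio $\phi$ in each site, and the fitted value of $\xi$ is $\widetilde\mu$. Conditioning instead gives $\xi$ the noncentral hypergeometric law proportional to

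$$
\binom{N_+}{x}\binom{N_1+N_2-N_+}{N_2-x}\phi^x,
$$

with mean $\mu$. If $\ell_1$ is the source log-likelihood of $V$ given $X$, the profile and conditional scores are

$$
\ell_{\rm pr}'=\ell_1'+2\sum_{\rm sites}(\xi-\widetilde\mu),\qquad\ell_{\rm c}'=\ell_1'+2\sum_{\rm sites}(\xi-\mu).
$$

The ratio of consecutive hypergeometric probabilities gives $Eq(\xi)=0$ under this law, an identity of Mantel and Hankey (1975). Hence $q(\mu)=(\phi-1)\operatorname{var}\xi$. At $\theta_0=1/2$ it follows that $\mu\ge\widetilde\mu$ in every site. In a site with $N_1=N_2=N_+=1$,

$$
\mu-\widetilde\mu=\frac\phi{1+\phi}-\frac{\sqrt\phi}{1+\sqrt\phi}>0.
$$

When $M=n$, the number of such sites has mean at least $cn$. Changing one observation changes this number by at most two, so its variance is $O(n)$ by (4). Since $\ell_{\rm c}'(\theta_0)=O_p(\sqrt n)$, we obtain $\ell_{\rm pr}'(\theta_0)\ge cn$ with probability tending to one.

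Finally, $-Cn\le\ell_1''\le0$, and differentiating $q(\widetilde\mu)=0$ gives $0\le d\widetilde\mu/d\theta\le2(N_1+N_2)$. Thus $-Cn\le\ell_{\rm pr}''\le0$. On the event above, every maximizer of $\ell_{\rm pr}$ therefore exceeds $\theta_0$ by at least a fixed positive constant. ∎

## REFERENCES

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *Journal of the Royal Statistical Society, Series B*, 32, 283–301.

Breslow, N. (1981). Odds ratio estimators when the data are sparse. *Biometrika*, 68, 73–84.

Burkholder, D. L. (1973). Distribution function inequalities for martingales. *The Annals of Probability*, 1, 19–42.

Enflo, P. (1969). On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Arkiv för Matematik*, 8, 103–105.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 59–79.

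González-Sanz, A. and Hundrieser, S. (2023). Weak limits for empirical entropic optimal transport: beyond smooth costs. arXiv:2305.09745.

Harchaoui, Z., Liu, L. and Pal, S. (2020). Asymptotics of entropy-regularized optimal transport via chaos decomposition. arXiv:2011.08963.

Heilmann, O. J. and Lieb, E. H. (1972). Theory of monomer-dimer systems. *Communications in Mathematical Physics*, 25, 190–232.

Huang, M.-Y., Qin, J. and Huang, C.-Y. (2024). Efficient data integration under prior probability shift. *Biometrics*, 80, ujae035.

Jerrum, M., Sinclair, A. and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *Journal of the ACM*, 51, 671–697.

Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. *Journal of the American Statistical Association*, 73, 167–170.

Liang, K.-Y. and Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society, Series B*, 62, 773–786.

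Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *The Annals of Statistics*, 11, 486–497.

Mantel, N. and Hankey, B. F. (1975). The odds ratios of a 2 × 2 contingency table. *The American Statistician*, 29, 143–145.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1–32.

Saerens, M., Latinne, P. and Decaestecker, C. (2002). Adjusting the outputs of a classifier to new a priori probabilities: a simple procedure. *Neural Computation*, 14, 21–41.

Sei, T. and Yano, K. (2024). Minimum information dependence modeling. *Bernoulli*, 30, 2623–2643.

Shao, Q.-M. and Zhang, Z.-S. (2019). Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *The Annals of Probability*, 47, 61–108.

van den Berg, J. (1999). On the absence of phase transition in the monomer-dimer model. In *Perplexing Problems in Probability*, 185–195. Boston: Birkhäuser.

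Zhou, H., Weaver, M. A., Qin, J., Longnecker, M. P. and Wang, M. C. (2002). A semiparametric empirical likelihood method for data from an outcome-dependent sampling scheme with a continuous outcome. *Biometrics*, 58, 413–421.
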